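# Sparse Layer Sharpness-Aware Minimization Seeks Sharp Minima Below a Critical Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse-Layer SAM (SL-SAM) lowers the cost of sharpness-aware minimization by sampling one set of layers and using it for both the perturbation and the update. We ask whether the method still moves toward flat minima. For layer-wise homogeneous networks, we prove that sharing the set multiplies SAM's effect on the scale of each layer by an explicit factor, which can change sign. In regression with symmetric noise, the critical sampling probability of a layer of degree $d$ is $1-1/d$ at every batch size. With log-normal noise of any variance and batch size one, it is $1/3$ for degree one. Below these thresholds, sharpness grows past every bound in the small-radius limit, including in two-layer networks of any width. On a two-parameter model we analyze the complete algorithm, with AdamW and an arbitrary adaptive sampler. At every small fixed radius, it leaves a global minimizer and converges to the zero predictor. Drawing the two sets independently restores the dense effect.

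## I. Introduction

Flat minima often generalize well, and Sharpness-Aware Minimization (SAM) [1] looks for them by evaluating each gradient at an adversarially perturbed point. This takes two backward passes per step. Cheng et al. [2] recently proposed SL-SAM, which samples about 20% of the layers with a bandit and restricts both passes to those layers. It performs close to dense SAM in their fine-tuning experiments.

However, their guarantee concerns only the gradient norm. It does not say which minimizer is selected, although that is the reason for using SAM. Its coordinate-wise smoothness assumption also makes each partial derivative depend on its own coordinate alone, which excludes interaction between layers. This leaves a basic question:

*Does SAM still seek flat minima when its two steps share one random set of layers?*

One might expect sampling only to weaken SAM. We show that it can reverse SAM, and we determine when. We study the rescalings between layers, which preserve the predictor but can make a minimum arbitrarily sharp [3].

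The contributions are the following.

- **An Exact Balance Law:** For any depth, width, batch size and smooth loss, we find the factor by which the shared set multiplies SAM's effect on each layer norm (Theorem 1).
- **A Sharp Threshold:** When the minimizer is locally unique up to rescaling, we classify the limiting dynamics completely (Theorem 2). Below the threshold, SL-SAM can follow the path of the dense method backward in time.
- **Wide Networks and the Complete Algorithm:** Sharpening occurs at every width (Theorem 3). In a solvable model, the threshold persists with AdamW, a bandit and a fixed radius, and crossing it erases the learned predictor (Theorem 4).
- **A Repair:** Two independent sets recover the dense coefficients with the same expected number of layer gradients (Theorem 5).

## II. Related Work

### A. Sharpness-Aware Minimization

Bartlett et al. [4] and Wen et al. [5] show that SAM drifts toward flatter minimizers. The closest results to ours are those of Li, Zhang and He [6], who prove that SAM balances the norms of two factors, and Cao et al. [7], who extend the balance law to multilinear models. These works perturb and update all parameters. ESAM [8] and sparse SAM [9] mask the perturbation but keep the update dense.

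Some failures of dense SAM are known. A fixed radius can leave an error floor [10], and saddle points can attract nearby iterates [11].

### B. Symmetry and Sparse Training

Gradient flow conserves differences of squared layer norms in homogeneous networks [12]. Gradient noise breaks these conservation laws and selects an equilibrium along the symmetry [13], which need not be the flattest point [14]. We track the same quantities, on a slow time scale near the minimizers as in [15].

In randomized coordinate descent, it is standard that a random mask weights the diagonal and off-diagonal Hessian blocks differently [16]. We show that in SL-SAM this difference controls the sign of the implicit bias.

## III. Methodology

We first recall the algorithm and explain the mechanism. We then define the quantity that governs it and state the general theorems. Proofs are in the Appendix.

### A. Preliminary: Sparse-Layer SAM

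Let $x=(x_1,\dots,x_N)$ consist of $N\ge2$ layers. The network $h$ has scalar output and has degree $d_l>0$ in layer $l$:
$$h(c_1x_1,\dots,c_Nx_N;z)=\Big(\prod_l c_l^{d_l}\Big)h(x;z),\qquad c_l>0.\tag{1}$$
Bias-free linear and ReLU networks have $d_l=1$. Squared-ReLU networks have $d_l=2^{N-l}$.

For a minibatch $\xi$ of $b$ independent examples and a smooth loss $\ell$ with $\ell''>0$, let
$$f(x,\xi)=\frac1b\sum_{i=1}^b\ell(h(x;z_i),y_i),\qquad f(x)=\mathbb E f(x,\xi).$$
We measure sharpness by the Gauss–Newton trace $\mathcal S(x)=\mathbb E[\ell''\|\nabla h\|^2]$, assumed finite. At the minimizers of the regression models below, it equals the trace of the Hessian.

Let $u_l=\nabla_lf(x,\xi)/\|\nabla_lf(x,\xi)\|$, with $0/0=0$. At iteration $t$, SL-SAM draws a fresh minibatch and independent variables $Z_{t,l}\sim\mathrm{Bernoulli}(p_l)$. With plain gradient steps, it computes
$$\epsilon_{t,l}=\rho Z_{t,l}u_{t,l},\qquad g_t=\nabla f(x_t+\epsilon_t,\xi_t),\qquad x_{t+1,l}=x_{t,l}-\eta Z_{t,l}g_{t,l}.\tag{2}$$
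We call the case $p_l\equiv1$ the *dense method*. The algorithm of [2] also adapts the probabilities and uses AdamW in the last step. Section IV-C includes both features.

### B. Motivation

Write $R_l(x)=\mathbb E\|\nabla_lf(x,\xi)\|$. A formal expansion in $\rho$, which the proofs do not use, gives
$$\mathbb E[g_l\mid Z_l=1]\approx\nabla_l\Big(f+\rho R_l+\rho\sum_{k\ne l}p_kR_k\Big).$$
In the dense method, all layers descend the same function $f+\rho\sum_kR_k$. With a shared set, a layer that is updated is always perturbed, while the other layers are perturbed only sometimes.

> *Each layer pays in full for its own gradient norm, but only in part for the gradient norms of the others.*

A layer can therefore lower its own cost by shrinking, while another layer grows to preserve the predictor. This exchange need not stop.

### C. The Effective Radius

Put $\varphi(x,\xi)=\frac1b\sum_i\ell'(h(x;z_i),y_i)\,h(x;z_i)$. Euler's identity for (1) reads
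$$\langle x_l,\nabla_lf(x,\xi)\rangle=d_l\,\varphi(x,\xi).\tag{3}$$
Define
$$\kappa_l=\frac{\mathbb E\langle u_l,\nabla_l\varphi\rangle}{R_l},\qquad \boxed{\gamma_l=1-(1-p_l)\,d_l\kappa_l}.\tag{4}$$
We will show that, along rescalings, layer $l$ behaves as if its radius were $\gamma_l\rho$. When $d_l\kappa_l>1$, this radius is negative for $p_l<1-1/(d_l\kappa_l)$.

**Comparison with Prior Works:** For $p_l\equiv1$, Theorem 1 is the layer-normalized counterpart of the balance laws in [6], [7], whose coefficients are always positive. The term $(1-p_l)d_l\kappa_l$ arises from the correlation between the two masks. To our knowledge, neither this term nor the resulting threshold has appeared before.

### D. Theoretical Analysis

**Assumption 1 (Local Smoothness).** There is an open set $\Omega$, invariant under the rescalings in (1), on which $f(\cdot,\xi)$ and $\varphi(\cdot,\xi)$ are integrable in $\xi$ and differentiable in $x$. On each closed ball in $\Omega$, their gradients and the Lipschitz constants of their gradients are bounded by a square-integrable function of $\xi$.

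**Assumption 2 (Noisy Minimizers).** The set $\Gamma$ of minimizers of $f$ in $\Omega$ is nonempty. For every $x\in\Gamma$ and every $l$, we have $x_l\ne0$ and $R_l(x)>0$. Moreover, almost surely $\nabla_lf(x,\xi)=0$ implies $\nabla_l\varphi(x,\xi)=0$.

In the regression models below, Assumption 1 holds on the whole parameter space for linear and squared-ReLU networks with Gaussian inputs. For ReLU networks on finitely many inputs, it holds where no pre-activation vanishes.

Theorems 1–3 concern (2) with fixed $p_l\in(0,1]$, started at $x_0\in\Gamma$, in the limit
$$\rho\to0,\qquad \eta/\rho\to0.$$
The symbol $o_P(1)$ denotes an error that tends to zero in probability, uniformly over the stated iterations. Put
$$q_l(x)=\frac{\|x_l\|^2}{2p_ld_l},\qquad D_l(x)=\frac{\gamma_l(x)R_l(x)}{d_l}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $T>0$ and a compact set $K\subset\Omega$ containing $x_0$. Let $t^*$ be the smaller of $\lfloor T/(\eta\rho)\rfloor$ and the first $t$ with $x_t\notin K$. There are points $\hat x_t\in\Gamma\cap K$ such that, for $t\le t^*$ and all $l,k$, we have $x_t=\hat x_t+o_P(1)$ and*
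$$(q_l-q_k)(x_t)=(q_l-q_k)(x_0)+\eta\rho\sum_{i<t}(D_l-D_k)(\hat x_i)+o_P(1).\tag{5}$$

**Corollary 1.** *Suppose two layers satisfy $\gamma_l>0\ge\gamma_k$ throughout $\Gamma$. For every compact $K\subset\Omega$ there is a $T$ such that SL-SAM leaves $K$ within $T/(\eta\rho)$ steps, with probability tending to one.*

The rescaling orbit of $x_0$ is
$$\mathcal O=\Big\{(e^{\theta_l}x_{0,l})_l:\ \sum_ld_l\theta_l=0\Big\}\subset\Gamma.$$
We call it *isolated* if some neighborhood of it contains no other point of $\Gamma$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal O$ be isolated. Each $\gamma_l$ is constant on $\mathcal O$. Let $X(\tau)$ be the gradient descent flow from $x_0$ of*
$$U=\sum_l\gamma_lR_l$$
*on $\mathcal O$, in the metric $\sum_l\|dx_l\|^2/p_l$. If $X$ exists on $[0,T]$, then $x_t=X(\eta\rho t)+o_P(1)$ for $t\le T/(\eta\rho)$. Moreover:*

*(a) If every $\gamma_l>0$, then $X$ converges to the unique minimizer of $U$ on $\mathcal O$.*

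*(b) If some $\gamma_l\le0$, then $\mathcal S(X(\tau))\to\infty$ at the end of the maximal interval of existence, unless $x_0$ is critical for $U$. This exception requires that all $\gamma_l=0$, or that all $\gamma_l<0$ and $x_0$ is the unique maximizer of $U$.*

**Remark 1.** One undersampled layer suffices for (b). Sampling the other layers more often cannot compensate for it.

## IV. Case Studies

### A. Regression with Noisy Labels

Let $\ell=\frac12(h-y)^2$. Let the teacher $h^*=h(x^*;\cdot)$, with $x^*\in\Omega$, be nonzero with positive probability. Consider two models with noise $\zeta$ independent of $z$:

- **(S)** $y=h^*(z)+\zeta$, where $\zeta$ has a symmetric density and finite variance. The batch size is arbitrary.
- **(L)** $y=h^*(z)\zeta$, where $\zeta$ is log-normal with mean one and any positive variance. The batch size is one.

**Proposition 1.** *Under Assumption 1, both models satisfy Assumption 2, and the following values hold throughout $\Gamma$.*

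| Model | $\kappa_l$ | $\gamma_l$ | Critical probability |
|---|---|---|---|
| (S) | $1$ | $1-d_l(1-p_l)$ | $1-1/d_l$ |
| (L) | $3/2$ | $1-\frac32d_l(1-p_l)$ | $1-2/(3d_l)$ |

Under (S), a layer of degree one has $\gamma_l=p_l$, so sampling only weakens SAM. In a squared-ReLU network of depth $N$ and any widths, however, Corollary 1 applies as soon as the first layer has $p_1\le1-2^{1-N}$.

**Corollary 2 (Time Reversal).** *Under (L), suppose $d_l\equiv1$, $p_l\equiv p$, and $\mathcal O$ is isolated. If $X^{\rm dense}$ is the flow of the dense method through $x_0$, then*
$$X(\tau)=X^{\rm dense}\Big(\frac{p(3p-1)}2\,\tau\Big).$$

At the default rate $p=0.2$ of [2], the time factor is negative. The corollary covers, for example, rank-one tensor regression $h=\langle x_1\otimes\dots\otimes x_N,z\rangle$ of any order with standard Gaussian inputs.

### B. Two-Layer Networks of Any Width

Wide networks have many other flat directions, so their orbits are not isolated. These directions do not prevent sharpening. Let
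$$h=\sum_{j=1}^nv_j\,\sigma(w_j^\top z),$$
with standard Gaussian $z$ and two layers $v$ and $W$.

**Theorem 3.** *Let $x_0\in\Gamma$, and assume one of the following:*

*(a) $\sigma(t)=\max(t,0)^2$, model (S) holds, and $p_W\le1/2$.*

*(b) $\sigma(t)=t$, model (L) holds, $p_v=p_W<1/3$, and $\|v\|>\|W\|_F$ at $x_0$.*

*For every $M$ there is a $T$ such that, with probability tending to one, $\mathcal S(x_t)>M$ for some $t\le T/(\eta\rho)$. The excess loss is $o_P(1)$ up to the first such $t$.*

The constants $1/2$ and $1/3$ cannot be increased, since Theorem 2(a) applies above them at width one.

### C. Robustness: AdamW, Adaptive Sampling and a Fixed Radius

We now keep $\rho$ fixed and run the complete algorithm forever. Let $h=vw^2$ with scalar layers $v,w$, squared loss, $b=1$, and $y$ uniform on $\{0,2\}$. The excess loss is $\frac12(h-1)^2$. Start at any global minimizer with $w_0>0$.

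The probabilities $p_{t,l}\ge p_{\min}>0$ may be arbitrary functions of the past, which includes the bandit of [2]. An active layer is perturbed by $\rho\,\mathrm{sgn}(h-y)\,\mathrm{sgn}(\partial_lh)$. We set $\mathrm{sgn}(0)=1$, since [2] leaves zero gradients undefined. Each active layer takes the AdamW step of [2], with moments initialized at zero:
$$m\leftarrow\beta_1m+(1-\beta_1)g,\qquad V\leftarrow\beta_2V+(1-\beta_2)g^2,\qquad x\leftarrow x-\eta_t\Big(\frac m{\sqrt{V+\varepsilon}}+\lambda x\Big).$$
Here $\beta_1\in[0,1)$, $\varepsilon>0$, $\lambda\ge0$, and $\eta_t$ is nonincreasing with $\sum_t\eta_t=\infty$. We call the hyper-parameters *small* if $\sum_t\eta_t^2$, $1-\beta_2$ and $\lambda$ are below a positive threshold, which may depend on all the other constants.

**Theorem 4.** *Fix $\delta>0$. There are $\rho_0,C>0$, depending only on $x_0,p_{\min},\delta$, with the following property. For every $\rho\in(0,\rho_0]$ and $\alpha>0$, and for small hyper-parameters, with probability at least $1-\alpha$:*

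*(a) If the sampler always has $p_{t,w}\le\frac12-\delta$, then $w_t\to0$, $h(x_t)\to0$, and $\liminf_tv_t\ge1/(9\rho^2)$.*

*(b) If it always has $p_{t,w}\ge\frac12+\delta$, then $\|x_t\|\le C$ and $|h(x_t)-1|\le C\rho$ for all $t$.*

*The same holds for plain gradient steps.*

**Remark 2.** With the default budget $p_v+p_w=0.4$, every sampler falls under (a). The excess loss then tends to $1/2$ however small the radius is, whereas for the dense method it remains $O(\rho^2)$. Unlike local attraction to a saddle [11], this failure starts from a global minimizer.

## V. Extension: Decouple the Two Masks

The bias comes from using the same random variable twice. The classical remedy is double sampling [17]. Draw $Y_{t,l}\sim\mathrm{Bernoulli}(p_l)$ independently of $Z_t$ and $\xi_t$, and replace the perturbation in (2) by
$$\epsilon_{t,l}=\rho\,Y_{t,l}\,u_{t,l}/p_l.\tag{6}$$
Each pass still computes $\sum_lp_l$ layer gradients on average.

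**Theorem 5.** *With (6), Theorems 1 and 2 hold with $\gamma_l\equiv1$. On an isolated orbit, the limiting flow therefore converges to the same point as that of the dense method. The conclusion of Theorem 4(b) holds for every sampler with $p_{t,l}\ge p_{\min}$.*

## VI. Conclusion

Sharing one random set of layers between SAM's two steps changes its effective radius along rescalings to $\rho[1-(1-p_l)d_l\kappa_l]$. Below the resulting threshold, SL-SAM sharpens minima and can lose a predictor that it has already learned. Independent sets remove this effect.

Theorems 1–3 assume fixed probabilities and plain steps in a small-radius limit. Theorem 4 removes these restrictions only for one model, with small weight decay and $\beta_2$ close to one. We ran no experiments, and the results do not determine the size of the effect in short fine-tuning runs.

## Appendix: Detailed Proofs

Let $\psi(x,\xi)$ satisfy the conditions imposed on $\varphi$ in Assumptions 1 and 2. Call $(E,l,d)$ an *Euler triple for $\psi$* if $E$ projects onto some coordinates of layer $l$, $d>0$, and
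$$\langle Ex,\nabla f(x,\xi)\rangle=d\,\psi(x,\xi).$$
For such a triple, put
$$q=\frac{\|Ex\|^2}{2p_ld},\qquad R_E=\mathbb E\langle Eu,\nabla f(x,\xi)\rangle,\qquad J_k=\mathbb E\langle u_k,\nabla_k\psi\rangle,\qquad D=\frac{R_E}d-(1-p_l)J_l.$$
We write $\mathbb E_t$ for expectation given the past.

**Lemma 1.** *Uniformly for $x_t$ in a compact subset of $\Omega$,*
$$\mathbb E_t[q(x_{t+1})-q(x_t)]=-\eta\Big(\mathbb E\psi+\rho\sum_kp_kJ_k\Big)+\eta\rho D+O(\eta\rho^2+\eta^2).$$

*Proof.* Dropping the index $t$, the increment is
$$-\frac{\eta Z_l}{p_ld}\langle Ex,g\rangle+\frac{\eta^2Z_l}{2p_ld}\|Eg\|^2.\tag{7}$$
Apply the Euler identity at $x+\epsilon$, and then Assumption 1:
$$\begin{aligned}\langle Ex,g\rangle&=d\,\psi(x+\epsilon,\xi)-\langle E\epsilon,g\rangle\\&=d\,\psi(x,\xi)+d\langle\epsilon,\nabla\psi(x,\xi)\rangle-\langle E\epsilon,\nabla f(x,\xi)\rangle+O(\rho^2).\end{aligned}$$
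The remainder has an integrable constant. Given $\xi$ and $Z_l=1$, the mean of $\epsilon_k$ is $\rho p_ku_k$ for $k\ne l$ and $\rho u_l$ for $k=l$. Taking expectations in (7) proves the claim. ∎

**Lemma 2.** *With $K$ and $t^*$ as in Theorem 1, let $\hat x_t$ be a point of $\Gamma\cap K$ nearest to $x_t$. For $t\le t^*$, we have $x_t=\hat x_t+o_P(1)$. For any two Euler triples for the same $\psi$,*
$$(q-q')(x_t)=(q-q')(x_0)+\eta\rho\sum_{i<t}(D-D')(\hat x_i)+o_P(1).$$

*Proof.* Let $\bar f=\chi\cdot(f-\min_\Omega f)$, where $\chi\ge0$ is smooth, has compact support in $\Omega$, and equals one near $K$. Then $\bar f\ge0$ has a globally Lipschitz gradient. For $x_t\in K$, we have $\mathbb E_t[Z_lg_l]=p_l(\nabla_lf(x_t)+O(\rho))$. The descent inequality and Young's inequality give
$$\mathbb E_t\bar f(x_{t+1})\le\bar f(x_t)+C(\eta\rho^2+\eta^2).$$
Thus $\bar f(x_t)+C(\eta\rho^2+\eta^2)(T/(\eta\rho)-t)$, stopped at $t^*$, is a nonnegative supermartingale. Its initial value $CT(\rho+\eta/\rho)$ tends to zero.

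The maximal inequality gives $\bar f(x_t)=o_P(1)$. Compactness of $K$ then gives $x_t=\hat x_t+o_P(1)$ for $t<t^*$. This extends to $t^*$ because $\mathbb E\sum_{t<t^*}\|x_{t+1}-x_t\|^2=O(\eta/\rho)$.

Next, the centered first terms of (7) sum to a martingale of variance $O(\eta/\rho)$. The second terms are nonnegative and have total expectation $O(\eta/\rho)$. By Doob's and Markov's inequalities, replacing the increments by their conditional means costs $o_P(1)$. The first term in Lemma 1 cancels in $q-q'$, and the remainders sum to $O(\rho+\eta/\rho)$.

Finally, $D$ and $D'$ are continuous at every point of $\Gamma$ by dominated convergence. Indeed, $\langle Eu,\nabla f\rangle$ is continuous, and $\langle u_l,\nabla_l\psi\rangle$ is continuous wherever $\nabla_lf(x,\xi)\ne0$ or $\nabla_l\psi(x,\xi)=0$. Since $\Gamma\cap K$ is compact, we may replace $x_i$ by $\hat x_i$ in the sum. ∎

The next three lemmas concern Section IV-C. Let $G_l=\mathbb E_t[g_l\mid Z_l=1]$, which depends on the current point and probabilities.

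**Lemma 3.** *Fix a compact $K\subset\mathbb R^2$ containing $x_0$, and $\alpha>0$. For small hyper-parameters, with probability at least $1-\alpha$, there are points $\bar x_t$ with $\|\bar x_t-x_t\|\le\alpha$ up to and including the first exit from $K$. Before that exit,*
$$\bar x_{t+1,l}=\bar x_{t,l}-\eta_tA_{t,l}\big(G_l(x_t)+e_{t,l}\big),\qquad |e_{t,l}|\le\alpha.\tag{8}$$
*The $A_{t,l}$ lie between positive constants independent of $\alpha$. If there is no exit, then $\bar x_t-x_t\to0$.*

*Proof.* Drop $l$. Let $m_t,V_t$ be the moments before step $t$, and put $\Lambda_t=(V_t+\varepsilon)^{-1/2}$. Until the exit, the gradients and moments are bounded. Hence $\Lambda_t$ lies between positive constants, and $\Lambda_{t+1}-\Lambda_t=O(1-\beta_2)$. On both active and inactive steps,
$$Z_tm_{t+1}=Z_tg_t-\frac{\beta_1}{1-\beta_1}(m_{t+1}-m_t).$$
Therefore $x_{t+1}-x_t=-\eta_tp_t\Lambda_t(G+e_t)+\Xi_t$, where $e_t=O(1-\beta_2+\lambda)$ and
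$$\Xi_t=-\eta_t\Lambda_t(Z_tg_t-p_tG)+\frac{\beta_1\eta_t}{1-\beta_1}(\Lambda_{t+1}m_{t+1}-\Lambda_tm_t).$$
Set $\Xi_t=0$ from the exit onward. The first terms are martingale differences with total variance $O(\sum\eta_t^2)$. By summation by parts, the second terms have convergent tails of size $O(\eta_t)$. Thus $\sum_{i\ge t}\Xi_i$ tends to zero almost surely, and it is uniformly small with high probability by Doob's inequality.

Take $\bar x_t=x_t+\sum_{i\ge t}\Xi_i$ and $A_t=p_t\Lambda_t$. For plain steps, use $\Lambda_t=1$ and $\beta_1=0$. ∎

Call a function *pushed up* at $x$ if it is $C^1$ and nonconstant near $x$, and the following holds for each coordinate $l$ on which it depends. Its $l$-th partial derivative at $x$ is nonzero, and $G_l$ has the opposite sign and is bounded away from zero near $x$, uniformly over the allowed probabilities.

**Lemma 4.** *Let $L$ be the minimum of finitely many continuous functions $L_i$. Let $c_0<c_1$, with $\{L\ge c_0\}$ compact and $L(x_0)>c_0$. Suppose that at each point of $\{c_0\le L\le c_1\}$, every $L_i$ attaining the minimum is pushed up. For small hyper-parameters, with probability at least $1-\alpha$, all iterates lie within $\alpha$ of $\{L\ge c_0\}$, and $\liminf_tL(x_t)\ge c_1$.*

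*Proof.* Apply Lemma 3 to the closed unit neighborhood $K$ of $\{L\ge c_0\}$, decreasing $\alpha$ as needed. Around each point of $\{c_0\le L\le c_1\}$, choose a ball in which only the functions minimal at the center can be minimal, and in which their sign conditions hold with a margin. Take a finite subcover and a Lebesgue number for it.

If $c_0\le L(\bar x_t)\le c_1$, then $x_t,\bar x_t,\bar x_{t+1}$ lie in one of these balls. Let $L_i$ be minimal at $\bar x_{t+1}$. By (8), for a constant $c>0$,
$$L(\bar x_{t+1})=L_i(\bar x_{t+1})\ge L_i(\bar x_t)+c\eta_t\ge L(\bar x_t)+c\eta_t.$$
If $L(\bar x_t)>c_1$, uniform continuity gives $L(\bar x_{t+1})\ge c_1-o(1)$ as $\eta_t\to0$. By induction, $L(\bar x_t)\ge c_0$ and $x_t\in K$ for all $t$. The lower limit follows from $\sum\eta_t=\infty$, $\eta_t\to0$ and $\bar x_t-x_t\to0$. ∎

**Lemma 5.** *Let $v>0$ and $w\ge0$. Write $\nu=\rho^2v$, $\omega=w/\rho$, $p=p_w$, and*
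$$P(\omega)=2\omega^4+6\omega^2+1,\qquad \Psi(\omega)=\frac{2\omega^2-2\omega+1}{P(\omega)}.$$
*If $h=\nu\omega^2<2$, then*
$$\frac\rho2G_w=\nu\big[\nu(\omega^3+3\omega)-\omega+1\big]+p_v\rho^3\big[\omega-1+2\nu(3\omega^2+1)+\rho^3(\omega^3+3\omega)\big],\tag{9}$$
$$\begin{aligned}\rho^{-2}G_v&=\omega^2(h-1)+p\big[\nu(6\omega^2+1)+2\omega-1\big]+4p\rho^3(\omega^3+\omega)\\&=(1-2p)\omega^2(h-1)+pP(\omega)\big(\nu-\Psi(\omega)\big)+4p\rho^3(\omega^3+\omega).\end{aligned}\tag{10}$$
*If $h\ge2$, then $G_w\ge2vw$ and $G_v\ge w^2$. For $w\ne0$, $G_w$ is odd in $w$ and $G_v$ is even. Moreover, for $\omega\ge0$,*
$$\Psi'<0,\qquad (\omega^3+3\omega)\Psi>\omega-1,\qquad 1-\omega^2\Psi\ge\frac1{1+\omega}.\tag{11}$$

*Proof.* At the perturbed point, $g_w=2\tilde v\tilde w(\tilde v\tilde w^2-y)$ and $g_v=\tilde w^2(\tilde v\tilde w^2-y)$. If $h<2$, active coordinates are shifted by $+\rho$ when $y=0$ and by $-\rho$ when $y=2$. Averaging over the label and the other layer's mask gives (9) and (10).

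If $h\ge2$, both labels give the shift $+\rho$, and the mean perturbed residual is at least one. The parity follows from the symmetry $w\mapsto-w$. Finally, (11) follows from the identities
$$P^2\Psi'=-2-4\omega(\omega-1)^2(2\omega^2+\omega+2),$$
$$P\cdot\big[(\omega^3+3\omega)\Psi-\omega+1\big]=\omega^3+2\omega+1,$$
$$P\cdot\big[(1+\omega)(1-\omega^2\Psi)-1\big]=\omega(7\omega^2-\omega+1).\qquad∎$$

**Proof of Theorem 1 and Corollary 1.** By (3), each whole layer gives an Euler triple for $\varphi$, with $R_E=R_l$ and $J_l=\kappa_lR_l$. Thus $D=D_l$, and Lemma 2 proves the theorem.

In the corollary, $D_l-D_k$ has a positive minimum on $\Gamma\cap K$, while $q_l-q_k$ is bounded on $K$. For large $T$, remaining in $K$ contradicts (5). ∎

**Proof of Theorem 2 and Corollary 2.** Both $f(\cdot,\xi)$ and $\varphi(\cdot,\xi)$ are invariant under the rescalings defining $\mathcal O$. Their layer-$l$ gradients therefore scale by $e^{-\theta_l}$. So $\gamma_l$ is constant on $\mathcal O$, and
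$$U=\sum_l\gamma_lR_l(x_0)e^{-\theta_l},\qquad \mathcal S=\sum_l\mathcal S_le^{-2\theta_l}.\tag{12}$$
The constants $\mathcal S_l$ are positive because $R_l(x_0)>0$.

*Identification of the limit.* The map $\mathbf q=(q_l-q_N)_{l<N}$ is a diffeomorphism from $\mathcal O$ onto $\mathbb R^{N-1}$. Indeed, $\mathcal O$ corresponds to the positive vectors $(q_l)$ with a prescribed value of $\sum_ld_l\log q_l$. When the differences are fixed, this sum increases from $-\infty$ to $\infty$, with positive derivative, as a common constant is added.

A tangent vector to $\mathcal O$ has the form $(a_lx_l)_l$ with $\sum_ld_la_l=0$. Testing the gradient flow equation against it gives
$$\sum_la_ld_l\,\dot q_l=\sum_la_l\gamma_lR_l.$$
Hence the flow is $\dot{\mathbf q}=(D_l-D_N)_{l<N}$, whose right side is smooth in $\mathbf q$.

Choose a compact neighborhood $K\subset\Omega$ of $X([0,T])$ with $\Gamma\cap K\subset\mathcal O$. By Theorem 1, $\mathbf q(\hat x_t)$ satisfies the summed Euler scheme for this equation up to $o_P(1)$. The discrete Gronwall inequality gives $x_t=X(\eta\rho t)+o_P(1)$ for $t\le t^*$. In particular, an exit from $K$ has probability tending to zero.

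*Long-time behavior.* On the subspace $\sum_ld_l\theta_l=0$, the condition $\|\theta\|\to\infty$ forces $\min_l\theta_l\to-\infty$. If all $\gamma_l>0$, then $U$ is strictly convex and coercive in $\theta$, which proves (a).

A point is critical exactly when all $D_l$ are equal, which requires all $\gamma_l$ to have the same sign or all to vanish. Suppose we are in case (b) and $x_0$ is not critical. Then either there is no critical point, or all $\gamma_l<0$ and the only one is the strict global maximum. A descending trajectory cannot approach that maximum.

Every limit point of a gradient trajectory as $\tau\to\infty$ is critical. So $X$ eventually leaves every compact set, as it also must if its lifetime is finite. Now (12) gives $\mathcal S\to\infty$.

In Corollary 2, $U=\frac{3p-1}2\sum_lR_l$, and the metric is $1/p$ times the Euclidean one. This gives the stated time change. ∎

**Proof of Proposition 1.** In both models $\mathbb E[y\mid z]=h^*(z)$, so $\Gamma$ consists of the points with $h=h^*$ almost surely. There $\langle x_l,\nabla_lh\rangle=d_lh^*$. Hence $x_l\ne0$, and $h^*\nabla_lh\ne0$ with positive probability. Writing $h_i=h(x;z_i)$, we have
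$$\nabla_l\varphi=\nabla_lf(x,\xi)+\frac1b\sum_ih_i\nabla_lh_i.\tag{13}$$

Under (S), $\nabla_lf(x,\xi)=-\frac1b\sum_i\zeta_i\nabla_lh_i$. Almost surely this vanishes only if all $\nabla_lh_i$ vanish, which gives Assumption 2. Reversing all the $\zeta_i$ reverses $u_l$ and preserves the last sum in (13). Thus $\kappa_l=1$.

Under (L), $\nabla_lf(x,\xi)=(1-\zeta)h^*\nabla_lh$ and $\nabla_l\varphi=(2-\zeta)h^*\nabla_lh$. This gives Assumption 2 and
$$\kappa_l=1+\frac{\mathbb E\,\mathrm{sgn}(1-\zeta)}{\mathbb E|1-\zeta|}.$$
Write $\log\zeta\sim\mathcal N(-c^2/2,c^2)$, and let $\Phi$ be the standard normal distribution function. Then $\mathbb P(\zeta<1)=\Phi(c/2)$ and $\mathbb E[\zeta\mathbf 1_{\zeta<1}]=\Phi(-c/2)$. The numerator is $2\Phi(c/2)-1$, and the denominator is twice this number. ∎

**Proof of Theorem 3.** We may assume $M>\mathcal S(x_0)$.

*(a)* Put $\psi_j=\frac1b\sum_i(h_i-y_i)v_j\sigma(w_j^\top z_i)$. The projections onto $v_j$ and $w_j$ give Euler triples for $\psi_j$, of degrees one and two. For either triple,
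$$\nabla_l\psi_j=E\nabla f(x,\xi)+\frac1b\sum_iv_j\sigma(w_j^\top z_i)\nabla_lh_i.$$
The argument for Proposition 1 shows that $\psi_j$ is admissible and that $J_l=R_E$ on $\Gamma$. By Lemma 2, the quantity
$$Q_j=\frac{v_j^2}{2p_v}-\frac{\|w_j\|^2}{4p_W}\qquad\text{has drift}\qquad \Delta_j=p_vR_{v_j}+\Big(\frac12-p_W\Big)R_{w_j}\ge0.$$

Consider a point of $\Gamma$ with $\mathcal S\le M$, and put $\mu=\mathbb E|\zeta|$. Then $R_v,R_W\le\mu\sqrt M$, so $\Delta_j\le2\mu\sqrt M$. Gaussian integration gives
$$\mathcal S\ge\sum_j\big(\|w_j\|^4+v_j^2\|w_j\|^2\big),\qquad \mathbb E|h^*|\le\frac12\sum_j|v_j|\|w_j\|^2.$$
Some neuron therefore has $|v_j|\|w_j\|^2\ge c:=2\mathbb E|h^*|/n$. Call it *leading*. It satisfies $\|w_j\|\ge c/\sqrt M$ and $|v_j|\le M/c$, so $Q_j\le\bar Q:=M^2/(2p_vc^2)$.

Conditioning on one example and using Jensen's inequality gives $\mathbb E|\partial_{v_j}f(x,\xi)|\ge\mu\|w_j\|^2/(2b)$. By Cauchy–Schwarz, a leading neuron has
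$$\Delta_j\ge p_v\frac{(\mathbb E|\partial_{v_j}f(x,\xi)|)^2}{R_v}\ge\Delta_*:=\frac{p_v\mu c^4}{4b^2M^{5/2}}.$$
Choose $T$ with $\Delta_*T/n>\bar Q-\min_jQ_j(x_0)+1$. Apply Lemma 2 on the compact set
$$K=\big\{\mathcal S\le M,\ \ Q_j\le Q_j(x_0)+2\mu\sqrt M\,T+1\ \text{ for all }j\big\}.$$

If there is no exit, some neuron leads at $\hat x_t$ for at least a fraction $1/n$ of the iterations. At the last of these, $Q_j(\hat x_t)\ge\bar Q+1-o_P(1)$, which contradicts $Q_j\le\bar Q$. So an exit occurs with probability tending to one. The upper bound on $\Delta_j$ excludes an exit through a constraint on $Q_j$. Thus $\mathcal S>M$ at the exit.

*(b)* Here $\mathcal S\ge\|v\|^2+\|W\|_F^2$, so $K=\{\mathcal S\le M\}$ is compact. Let $p$ be the common probability and $\gamma=(3p-1)/2<0$. On $\Gamma$, we have $R_W=c\|v\|$ and $R_v\le c\|W\|_F$, where $c=\mathbb E[|h^*-y|\,\|z\|]>0$.

At points of $\Gamma\cap K$ where $Q=q_v-q_W\ge0$, the drift of $Q$ is
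$$|\gamma|(R_W-R_v)\ge|\gamma|c\,(\|v\|-\|W\|_F)\ge|\gamma|cp\,Q/\sqrt M.$$
Since $Q(x_0)>0$, induction in (5) gives $Q(\hat x_t)\ge Q(x_0)/2$ for $t\le t^*$, with probability tending to one. Hence $Q$ grows at least linearly, and the iterates leave $K$ if $T$ is large.

In both cases, the claim on the loss follows from $x_t=\hat x_t+o_P(1)$. ∎

**Proof of Theorem 4.**

*(a)* Put $B=1+w_0$ and $\bar\nu=1+2/p_{\min}$. Take $\rho<\min\{w_0,\,1/12,\,\delta/(6B^2)\}$. We apply Lemma 4 to
$$L=\min\{\nu,\ \Psi(|\omega|),\ \bar\nu+1-\nu\},\qquad c_0=\Psi(B/\rho),\qquad c_1=\Psi(1)=\frac19.$$
The set $\{L\ge c_0\}$ is compact. Since $1\ge\nu_0=\omega_0^{-2}>\Psi(\omega_0)$, we have $L(x_0)>c_0$. By parity, it suffices to check $\omega\ge0$.

- *The first function is minimal.* Then $\nu\le\min\{\Psi(\omega),1/9\}$ and $\omega\le B/\rho$. By (11), $1-h\ge1/(1+\omega)$. For $\omega\ge1/2$, the second line of (10) is at most $-2\delta\omega/3+4\rho B^2\omega<0$. For $\omega\le1/2$, we have $\Psi(\omega)\ge4/21$, and that line is at most $p(-5/63+5\rho^3/2)<0$.
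- *The second function is minimal.* Then $\omega\ge1$ and $\nu\ge\Psi(\omega)$. The right side of (9) is positive by (11).
- *The third function is minimal.* Then $\nu\ge\bar\nu\ge3$. For $h\le2$, the first line of (10) is at least $-2/\nu+p_{\min}(\nu-1)>1$.

In the last two cases, Lemma 5 gives the same signs on the side $h\ge2$. All bounds are locally uniform in the point and the probabilities, so each minimal function is pushed up. Lemma 4 shows that the iterates are bounded and that $\liminf\nu_t\ge1/9$.

Eventually $\nu_t\ge1/10$. The first bracket in (9) is then at least $(\omega^3-7\omega+10)/10\ge1/4$, so the right side of (9) is at least $1/40-\rho^3$. Together with the bound for $h\ge2$, this gives $\mathrm{sgn}(w_t)G_w\ge c$ for a constant $c=c(\rho)>0$. We may assume $\alpha<c/2$.

By (8), $|\bar w_t|$ now decreases by at least a constant times $\eta_t$ whenever it exceeds $|\bar w_t-w_t|+O(\eta_t)$. This level tends to zero, every step is $O(\eta_t)$, and $\sum\eta_t=\infty$. Hence $w_t\to0$. Since $v_t$ is bounded, $h(x_t)\to0$.

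*(b)* Choose $0<w_-<w_0<w_+$ with $w_-^3<\delta$ and $p_{\min}w_+^3>2$. Put
$$v_+=\frac{1-(1+\delta)\rho/w_-}{w_-^2},\qquad v_-=\frac{1-3\rho/w_+}{w_+^2},\qquad C_0=\frac{3+w_+^3}{w_-},$$
$$L=\min\{w-w_-,\ w_+-w,\ v-v_-,\ v_+-v,\ C_0\rho+h-1,\ C_0\rho-h+1\}.$$
For small $\rho$, we have $L(x_0)>0$. On $\{L\ge0\}$, we have $1/v=w^2+O(\rho)$. With $H=w(h-1)/\rho$, equations (9) and (10) become
$$\frac{G_w}{2\rho v}=H+1+p_vw^3+O(\rho),\qquad \frac{G_v}{\rho w}=H+2p_w+O(\rho).\tag{14}$$
For small $\rho$, these give the following signs on $\{L=0\}$.

| Face | Bound on $H$ | Sign |
|---|---|---|
| $w=w_-$ | $H\le-1-\delta$ | $G_w<0$ |
| $v=v_+$ | $H\ge-1-\delta-O(\rho)$ | $G_v>0$ |
| $w=w_+$ | $H\ge-3$ | $G_w>0$ |
| $v=v_-$ | $H\le-3+O(\rho)$ | $G_v<0$ |
| $h-1=\pm C_0\rho$ | $\pm H\ge3+w_+^3$ | $\pm G_v>0$ and $\pm G_w>0$ |

The second and fourth rows use $w=w_\mp+O(\rho)$ on the face $v=v_\pm$. Thus every minimal function is pushed up on $\{L=0\}$. This condition is open, so by compactness it holds on $\{0\le L\le c_1\}$ for some $c_1>0$. Lemma 4, with $c_0=0$ and $\alpha\le\rho$, proves (b). ∎

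**Proof of Theorem 5.** Under (6), $\|\epsilon\|=O(\rho)$ and $\mathbb E[\epsilon\mid Z,\xi]=\rho u$. The computation in Lemma 1 then gives
$$\mathbb E_t[q(x_{t+1})-q(x_t)]=-\eta\Big(\mathbb E\psi+\rho\sum_kJ_k\Big)+\eta\rho\,\frac{R_E}d+O(\eta\rho^2+\eta^2).$$
Lemma 2 and Theorems 1 and 2 follow as before, with $\gamma_l=1$. The minimizer of $U=\sum_lR_l$ does not depend on the probabilities.

In the model of Theorem 4, the terms of $G$ up to first order in $\rho$ depend only on the conditional mean of $\epsilon$. So (14) holds with $p_v$ and $p_w$ replaced by one. Lemmas 3 and 4 are unchanged, and the proof of part (b) applies with $\delta=1/2$. ∎
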